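# Noiseless Kernel Ridge Regression Can Adapt up to Smoothness Four, and No Further

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel ridge regression (KRR) is widely believed to exploit the smoothness $s$ of a target only up to $s=2$, even when the labels are exact. We determine the largest possible threshold for independent samples and symmetric kernels, that is, kernels invariant under a transitive group. It equals $4$. There is a symmetric kernel for which ordinary minimum-norm interpolation attains the minimax exponent up to $s=4$. For no symmetric kernel, whatever its spectrum, can an estimator obeying the representer theorem go further.

For eigenvalues $\mu_j\asymp j^{-\beta}$, the largest threshold is exactly $\max(2,4-4/\beta)$ for KRR and exactly $4-2/\beta$ for estimators obeying the representer theorem. The classical rate $n^{-\beta\min(s,2)}$ is therefore universal for smooth targets if and only if $\beta\le2$. Its failure is caused by near-collisions of sample points, and it already occurs for a periodic kernel on the circle. We also prove a saturation inequality, valid for every bounded kernel and every nonzero target in its native space, in terms of the trace of the inverse kernel matrix.

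**MSC2020:** 41A25, 41A40, 46E22, 62G08, 65D05

## 1 Introduction

Let $x_1,\dots,x_n$ be independent samples from a distribution $\rho$ on $\mathcal X$, and suppose that the values $f(x_i)$ of an unknown function are observed exactly. Given a kernel $k$ with reproducing kernel Hilbert space (RKHS) $\mathcal H$, KRR returns
$$
\hat f_\lambda=\operatorname*{argmin}_{g\in\mathcal H}\ \frac1n\sum_{i=1}^n\big(g(x_i)-f(x_i)\big)^2+\lambda\|g\|_{\mathcal H}^2 .
$$
The limit $\hat f_0$ is the minimum-norm interpolant. By the representer theorem, all these estimators lie in
$$
V_n=\operatorname{span}\{k(x_i,\cdot):1\le i\le n\}.
$$

Suppose the eigenvalues of $k$ satisfy $\mu_j\asymp j^{-\beta}$ and the target has smoothness $s$ relative to $k$. The minimax squared $L^2$ error is then at least of order $n^{-\beta s}$. The standard theory of learning curves predicts that KRR achieves $n^{-\beta\min(s,2)}$ [2, 3, 4], so that it *saturates* at $s=2$.

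Long, Peng and Wu [1] proved this rate as an upper bound, up to logarithms, for all symmetric kernels. They proved a matching lower bound for periodic and dot-product kernels whose eigenvalues decrease with the frequency, and attributed the saturation to the constraint $\hat f\in V_n$. This leaves the general question open:

> *How much smoothness can a kernel method extract from exact values at random points, and is the limit set by the representer theorem?*

### 1.1 Our Contribution

Let $s_{\rm KRR}$ be the largest smoothness at which optimally tuned KRR attains the minimax exponent. Let $s_{\rm span}$ be the same quantity for best approximation from $V_n$. Both are defined in Section 2. We find their maxima over all symmetric kernels with a given eigenvalue decay.

| Eigenvalues | $\max s_{\rm KRR}$ | $\max s_{\rm span}$ |
|---|---|---|
| $\mu_j\asymp j^{-\beta}$, $1<\beta\le2$ | $2$ | $4-2/\beta$ |
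| $\mu_j\asymp j^{-\beta}$, $\beta>2$ | $4-4/\beta$ | $4-2/\beta$ |
| $\log(1/\mu_j)\sim c(\log j)^a$, $a>1$ | $4$ | $4$ |
| $\log(1/\mu_j)\sim cj^a$, $a>0$ | $2$ | $2$ |
| **arbitrary** | $\mathbf 4$ | $\mathbf 4$ |

**A universal ceiling.** Theorem 3 proves $s_{\rm span}\le4$ without any assumption on the eigenvalues. For power laws, Theorem 4 gives sharp lower bounds on the error for each individual target.

**Adaptation beyond two.** Theorem 5 attains every entry of the table. Each kernel is fixed independently of $n$ and of the target, and the rates hold uniformly over the smoothness class. The KRR estimator used is plain interpolation.

**The role of the representer theorem.** The two columns differ for every power law. When $\beta\le2$, KRR always stops at $2$, although $V_n$ may support optimal estimation up to $4-2/\beta$. Thus the representer theorem alone does not explain the saturation of KRR.

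**Familiar settings.** Theorem 8 gives a periodic kernel on the circle with $s_{\rm KRR}\ge7/3$. Proposition 9 shows that the standard ReLU random-feature kernel on the circle learns linear functions polynomially faster than the predicted saturated rate.

**Technical innovations.** The bounds for individual targets come from a leave-one-out inequality. The universal ceiling comes from showing that optimality at some $s>4$ would force $\log(1/\mu_j)$ to grow faster than any finite sequence can. For the upper bounds, we arrange the eigenfunctions so that birthday collisions cancel the fine scales while preserving a coarse one. An integrality argument then proves that interpolation is stable.

### 1.2 Related Work

**Saturation and learning curves.** With constant label noise, saturation at $2$ is classical [5] and was proved for KRR in [6]. Without noise, matching lower bounds are known for independent sub-Gaussian features [7, 8]. For general features and vanishing ridge, the bounds of [8] match only for $1\le s\le2$. Our results show that for $\beta>2$ this gap cannot be closed in the expected direction.

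**Approximation and quadrature.** The range $s\le2$ corresponds to the doubling trick of [9]. For Sobolev kernels, Wenzel [10] proves that a faster rate along all quasi-uniform designs forces the target to vanish. The lower bound in [1] adapts the Schur product method of [11] and holds for arbitrary points. These results use the Sobolev structure or the ordering of frequencies. Ours use the independence of the samples.

**Earlier ideas used here.** Barzilai and Shamir [12] bound the smallest eigenvalue of a kernel matrix by observing that the spectral tail beyond an index of order $n^2$ is nearly diagonal. The same scale governs our results. The reciprocal trace of the inverse kernel matrix estimates the effective ridge under Gaussian design [13]. Cancelling a nuisance function by subtracting nearby observations is the idea behind difference-based estimators [14]. Our stability lemma is in the spirit of the weight-independent bounds for scaled projections in [15].

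### 1.3 Notations

We write $k_x=k(x,\cdot)$ and $X=\{x_1,\dots,x_n\}$. Constants $c,C$, and those implied by $\lesssim$ and $\asymp$, do not depend on $n$. For random $Y_n$, the bound $Y_n\le n^{-a+o(1)}$ means that $\mathbb P(Y_n\le n^{-a+\varepsilon})\to1$ for every $\varepsilon>0$. Equalities of this form are read in the same way. We write $Y_n=\Omega_{\mathbb P}(a_n)$ if $a_n/Y_n$ is bounded in probability.

## 2 Preliminaries

**Symmetric kernels.** Let $\mathcal X$ be a compact metric space and $k$ a continuous positive semidefinite kernel of infinite rank. We call $k$ *symmetric* if a compact group acts continuously and transitively on $\mathcal X$, preserving $k$ and $\rho$. Examples are periodic kernels, dot-product kernels on spheres, and shift-invariant kernels on compact groups.

Let $k(x,x')=\sum_j\mu_je_j(x)e_j(x')$ be the Mercer expansion, with $\mu_1\ge\mu_2\ge\dots>0$, and let $L$ be the integral operator. Each eigenspace is invariant under the group, so
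$$
\sum_{j:\,\mu_j=\mu}e_j(x)^2=\#\{j:\mu_j=\mu\}\qquad\text{for all }x.\tag{1}
$$
This is the only consequence of symmetry needed for our lower bounds.

**Interpolation spaces.** As in [1], we work in the closed span of the $e_j$. The space $\mathcal H^s$ has norm $\|\sum_jc_je_j\|_s^2=\sum_j\mu_j^{-s}c_j^2$, inner product $\langle\cdot,\cdot\rangle_s$ and distance $\operatorname{dist}_s$. Thus $\|\cdot\|_0$ is the $L^2(\rho)$ norm and $\mathcal H^1=\mathcal H$. For $f\in\mathcal H$ we have $f-\hat f_0=Rf$, where $R$ is the orthogonal projection in $\mathcal H$ onto the functions vanishing on $X$.

Let $\gamma=2-p$ and suppose $\sum_j\mu_j^\gamma<\infty$. Then $\mathcal H^\gamma$ is the RKHS of the symmetric kernel $k^{(\gamma)}(x,x')=\sum_j\mu_j^\gamma e_j(x)e_j(x')$. The isometry $L^{1-p}:\mathcal H^p\to\mathcal H^\gamma$ sends $k_x$ to $k^{(\gamma)}_x$. Hence
$$
\operatorname{dist}_p(f,V_n)=\operatorname{dist}_\gamma\big(L^{1-p}f,\operatorname{span}_ik^{(\gamma)}_{x_i}\big)=\sup\{\langle f,h\rangle_1:\ \|h\|_\gamma\le1,\ h|_X=0\}.\tag{2}
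$$

**Saturation orders.** For $s\ge1$, put
$$
\mathcal E_s(n)=\sup_{\|f\|_s\le1}\inf_{\lambda\ge0}\|\hat f_\lambda-f\|_0^2,\qquad
\mathcal D_s(n)=\sup_{\|f\|_s\le1}\operatorname{dist}_0(f,V_n)^2 .
$$
Since $\dim V_n\le n$, the min–max principle gives $\mu_{n+1}^s\le\mathcal D_s(n)\le\mathcal E_s(n)$. No estimator based on $n$ function values has worst-case squared error below $\mu_{n+1}^s$ [1, Section 4.1].

**Definition.** KRR is *optimal at $s$* if $\log\mathcal E_s(n)/\log\mu_{n+1}\to s$ in probability. The supremum of such $s$ is $s_{\rm KRR}$, with $\sup\emptyset=0$. Replacing $\mathcal E_s$ by $\mathcal D_s$ defines optimality of the span and the order $s_{\rm span}$.

**The known range.** We use the following result of [1, Sections 3 and 4.2]. If $k$ is symmetric and $\mu_j\asymp j^{-\beta}$ with $\beta>1$, then
$$
\sup_{\|f\|_s\le1}\|\hat f_0-f\|_0^2\le n^{-\beta s+o(1)}\qquad(1\le s\le2).\tag{3}
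$$
The case $s=1$ says that $\|h\|_0^2\le n^{-\beta+o(1)}\|h\|_1^2$, simultaneously for all $h$ vanishing on $X$.

For these kernels the rate $\mathcal D_s$ is achieved by an actual estimator with values in $V_n$. Interpolate the data with $k^{(s)}$, and project the result onto $V_n$ in $L^2$. By (3) applied to $k^{(s)}$, the squared error is at most $\mathcal D_s(n)+n^{-\beta s+o(1)}$.

## 3 The Inverse Trace

Let $K_n=(k(x_i,x_j))_{i,j\le n}$, and let $V_n^{-i}$ be the span of the $k_{x_j}$ with $j\ne i$. Then
$$
\operatorname{tr}K_n^{-1}=\sum_{i=1}^n\operatorname{dist}_1(k_{x_i},V_n^{-i})^{-2},\tag{4}
$$
with value $\infty$ if $K_n$ is singular. This quantity increases with $n$ and does not involve the labels. It limits how well any target can be learned.

**Theorem 1 (Saturation inequality).** *Let $k$ be any measurable kernel with $\bar k=\sup_xk(x,x)<\infty$, let $\rho$ be any distribution, and let $\|f\|_{\mathcal H}=1$. For all integers $n,A\ge1$, all $t>0$ and all $0<\eta\le1/2$,*
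$$
\mathbb P\big(\operatorname{dist}_{\mathcal H}(f,V_n)^2\le\eta\big)\le\mathbb P\big(\operatorname{tr}K_{2An}^{-1}>t\big)+\frac2A+8\bar k\,\eta t .
$$

**Remark.** The level $1/\operatorname{tr}K_n^{-1}$ is always attained after a rank-one modification of the kernel. Append an independent uniform sign $z$ to the input, and use the kernel $k(x,x')+zz'$. The target $z$ then has squared distance $(1+\mathbf z^\top K_n^{-1}\mathbf z)^{-1}$ from the span, where $\mathbf z$ is the vector of sampled signs. By the Paley–Zygmund inequality, this is at most $2/\operatorname{tr}K_n^{-1}$ with probability at least $1/12$, conditionally on any invertible $K_n$.

### 3.1 Controlling the Inverse Trace

Define
$$
\vartheta(\beta)=\max(\beta,2\beta-2),\qquad
\ell_\beta(n)=\begin{cases}n^{-\vartheta(\beta)},&\beta\ne2,\\ (n^2\log n)^{-1},&\beta=2.\end{cases}
$$

**Lemma 2.** *If $k$ is symmetric and $\mu_j\asymp j^{-\beta}$ with $\beta>1$, then $1/\operatorname{tr}K_n^{-1}=\Omega_{\mathbb P}(\ell_\beta(n))$.*

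For $\beta<2$, typical sample points determine the order of the sum (4). For $\beta>2$, a few exceptional points can dominate it.

## 4 Main Results

### 4.1 Lower Bounds

**Theorem 3 (Universal ceiling).** *Every symmetric kernel satisfies*
$$
s_{\rm KRR}\le s_{\rm span}\le4 .
$$
*If $\log(1/\mu_j)\sim cj^a$ for some $a,c>0$, then $s_{\rm span}\le2$.*

**Theorem 4 (Saturation for every target).** *Let $k$ be symmetric with $\mu_j\asymp j^{-\beta}$ and $\beta>1$.*

1. *If $0\le p<2-1/\beta$ and $0\ne f\in\mathcal H^p$, then $\operatorname{dist}_p(f,V_n)^2=\Omega_{\mathbb P}(\ell_{\beta(2-p)}(n))$.*
2. *If $0\ne f\in\mathcal H^2$, then $\inf_{\lambda\ge0}\|\hat f_\lambda-f\|_0^2=\Omega_{\mathbb P}(\ell_\beta(n)^2)$.*

*In particular, $s_{\rm span}\le4-2/\beta$ and $s_{\rm KRR}\le\max(2,4-4/\beta)$.*

Together with (3), this shows that every symmetric kernel with $\beta\le2$ has $s_{\rm KRR}=2$. This includes the Laplace and ReLU neural tangent kernels on $\mathbb S^d$, for which $\beta=1+1/d$ [16], even when some of their spherical harmonic coefficients vanish.

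### 4.2 Upper Bounds

Let $T_0=0$ and $T_b=\lfloor\exp(b^{2/3})\rfloor$ for $b\ge1$. The integers $T_{b-1}<t\le T_b$ form *block* $b$, and $b(t)$ denotes the block containing $t$.

Give the compact group $\mathcal X=\{\pm1\}^{\mathbb N}\times\{\pm1\}^{\mathbb N}$ its uniform measure, and write $x=(y,z)$. For positive weights $\nu_t$ with $\sum_t2^t\nu_t<\infty$, define the symmetric kernel
$$
k(x,x')=\sum_{t\ge1}2^t\nu_t\;z_{b(t)}z'_{b(t)}\;\mathbf 1\{y_1=y_1',\dots,y_t=y_t'\}.\tag{5}
$$
Without the signs $z_b$, this would be a standard Walsh kernel.

**Theorem 5 (The bounds are attained).**

1. *Let $\beta>1$ and $\nu_t=2^{-\beta t}$. The kernel (5) has $\mu_j\asymp j^{-\beta}$. For all $s\ge2$ and $0\le p<2-1/\beta$,*
$$
\sup_{\|f\|_s\le1}\|\hat f_0-f\|_0^2=n^{-\min\{\beta s,\ 2\vartheta(\beta)\}+o(1)},
$$
$$
\sup_{\|f\|_s\le1}\operatorname{dist}_p(f,V_n)^2=n^{-\min\{\beta(s-p),\ \vartheta(\beta(2-p))\}+o(1)} .
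$$
*Hence $s_{\rm KRR}=\max(2,4-4/\beta)$ and $s_{\rm span}=4-2/\beta$.*

2. *Let $a>1$, $c>0$ and $\nu_t=\exp(-c(t\log2)^a)$. The kernel (5) has $\log(1/\mu_j)\sim c(\log j)^a$. KRR with $\lambda=0$ is optimal at every $s\in[2,4]$, so $s_{\rm KRR}=4$.*

3. *If $\log(1/\mu_j)\sim cj^a$ with $a,c>0$, the kernel $\sum_j\mu_jz_jz_j'$ on $\{\pm1\}^{\mathbb N}$ has $s_{\rm KRR}=2$.*

For example, when $\beta=4$, interpolation learns the unit ball of $\mathcal H^3$ at the minimax rate $n^{-12+o(1)}$. The classical prediction is $n^{-8}$.

### 4.3 The Collision Effect

A *cell of depth $t$* is a set on which $y_1,\dots,y_t$ are fixed. The RKHS of (5) consists of the functions
$$
h=\sum_bh_b,\qquad h_b(y,z)=z_b\sum_{t\in\text{block }b}\theta_t(y),\qquad
\|h\|_1^2=\min\sum_t\ \sum_{\text{cells }I\text{ of depth }t}\frac{\theta_t(I)^2}{2^t\nu_t}.\tag{6}
$$
Here $\theta_t$ is constant on cells of depth $t$, and the minimum is over all representations of $h$. We call the last sum the *energy*. The components $h_b$ are orthogonal in every $\mathcal H^s$. We write $h_{\le b}$ and $h_{>b}$ for their partial sums.

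Suppose two sample points share a cell of depth $t\ge T_b$, have opposite signs $z_b$, and agree in the other signs used up to depth $t$. Subtracting their labels isolates $2h_b$, with an error coming only from depths beyond $t$.

To determine $h_b$, we need one such pair in each of $J=2^{T_b}$ cells. By the birthday paradox, there are enough pairs as long as $2^t$ is somewhat below $n^2/J$. Thus the first $J$ coefficients are affected only by the spectrum beyond index $n^2/J$, whereas the classical prediction uses index $n$.

**Lemma 6 (Collisions).** *Use the weights of Theorem 5(1) or 5(2), and fix $0<\varepsilon<1/4$. Let $T=T_B$ be the last block endpoint not exceeding $(1-\varepsilon)\log_2n$. With probability tending to one, every $h\in\mathcal H$ vanishing on $X$ satisfies*
$$
\|h_b\|_0^2\lesssim\kappa_b\|h\|_1^2\quad\text{for all }b\le B,\qquad\text{where }\kappa_b=4^{T-T_b}\,\nu_{2T-T_b}.
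$$

The sharp $L^2$ rate also requires that interpolation does not amplify a small coarse-scale error at finer scales. The next lemma shows this, with a bound that does not depend on the weights.

**Lemma 7 (Stability).** *Let $b_0<b_1$ and $\Lambda=b_1-b_0$. Suppose the sample points lie in distinct cells of depth $T_{b_1}$. If $f=f_{\le b_0}$ and $h=f-\hat f_0$, then*
$$
\|h\|_0^2\le4b_0\big(1+2^{2^\Lambda}\big)^{2\Lambda}\,\|h_{\le b_0}\|_0^2 .
$$

**Remark (Chosen points).** Randomness is essential in Theorems 3 and 4. Take the kernel of Theorem 5(1). In each cell of depth $T_B$, choose one point and the $B$ points obtained from it by flipping one of $z_1,\dots,z_B$. Every $h$ vanishing at these $n=(B+1)2^{T_B}$ points has $h_{\le B}=0$. Therefore, for every $s\ge1$,
$$
\|Rf\|_0^2\lesssim\nu_{T_B}\|f_{>B}\|_1^2\le n^{-\beta s+o(1)}\|f\|_s^2 .
$$
With these points, interpolation never saturates.

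## 5 Examples on the Circle

Dyadic translations of the circle can play the role of the signs $z_b$.

**Theorem 8.** *Let $2<\beta\le3$. On $\mathbb R/\mathbb Z$ with the uniform distribution, define*
$$
k(x,x')=2\sum_{t\ge1}\ \sum_{\substack{2^{t-1}\le m<2^t\\ m\text{ odd}}}m^{-\beta}\cos\big(2\pi\,2^{b(t)}m\,(x-x')\big).
$$
*Then $\mu_j\asymp j^{-\beta}$, and KRR with $\lambda=0$ is optimal at every $s\in[2,3-2/\beta]$.*

The saturation theorem in [1, Section 5.2] is stated for all periodic kernels, but its proof uses that the Fourier coefficients decrease with the frequency. Theorem 8 shows that some such hypothesis is necessary, even for random points.

For individual targets, no special construction is needed.

**Proposition 9.** *On $\mathbb S^1$ with the uniform distribution, let $k(x,x')=\mathbb E_w[(w\cdot x)_+(w\cdot x')_+]$ with $w$ uniform on $\mathbb S^1$. Then $\mu_n^2\asymp n^{-8}$, but every linear target $f$ satisfies*
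$$
\|\hat f_0-f\|_0^2\le n^{-17/2+o(1)} .
$$

## 6 Conclusion and Discussion

For power-law spectra and $1\le s\le2$, the eigenvalues of a symmetric kernel determine its noiseless learning exponent. For smoother targets they do so exactly when $\beta\le2$. Otherwise the arrangement of the eigenfunctions matters. Over all spectra, it can double the saturation order and can do no more.

The results also apply to quadrature. By (2), $\operatorname{dist}_1(Lg,V_n)$ is the worst-case error of the optimally weighted rule for $h\mapsto\int hg\,d\rho$. The squared error $n^{-\beta+o(1)}$ obtained for random nodes in [17] is therefore sharp for every symmetric kernel and every fixed $g\ne0$ when $\beta\le2$. For $\beta>2$, the best possible exponent is $2\beta-2$.

Our extremal kernels are purpose-built, and the power-law upper bounds contain factors $n^{o(1)}$. We do not know the largest saturation order among periodic kernels. Nor do we know whether a dot-product kernel on a sphere of dimension at least two can exceed order $2$.

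# Appendix

## A Mathematical Preliminaries

**Lemma A.1 (Occupancy).** *Let $r\in\{2,3\}$ and $0<\varepsilon<1$. Consider $D\ge1$ groups of $r$ sets, all disjoint and of measure $q$, with $D(nq)^r\ge n^\varepsilon$. Except with probability $2\exp(-cn^{\varepsilon/3})$, some group has a sample point in each of its sets.*

*Proof.* Use a Poisson number of samples with mean $n/2$. This number exceeds $n$ with probability at most $e^{-cn}$. The sets are now hit independently. With $u=nq$, one group fails with probability
$$
1-(1-e^{-u/2})^r\le\exp(-c\min(u,u^r)).
$$
Finally, $D\min(u,u^r)\ge n^{\varepsilon/r}$. ∎

**Lemma A.2 (Singular values).** *Let $k$ be symmetric. Take $m$ eigenfunctions that span a sum of full eigenspaces, and let $\Phi$ be the $n\times m$ matrix of their sample values. Put $a=\min(m,n)$ and $A=\max(m,n)$. Among the $a$ singular values of $\Phi$, the expected number below $\sqrt{A/2}$ is at most $4a^2/A$.*

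*Proof.* The rows are independent and isotropic, and by (1) each has squared length $m$. Hence
$$
\mathbb E\|\Phi\Phi^\top/m-I_n\|_F^2=\frac{n(n-1)}m,\qquad
\mathbb E\|\Phi^\top\Phi/n-I_m\|_F^2=\frac{m(m-1)}n .
$$
Use the identity for the smaller matrix. Each singular value below $\sqrt{A/2}$ contributes at least $1/4$. ∎

**Lemma A.3 (A three-index lower bound).** *Let $k$ be symmetric, $s\ge2$, $N=n+1$ and $1\le J<N\le M$. Assume one of the following:*

- *(i) $M\ge32N^2/J$;*
- *(ii) $g:=N-J\le2^{-13}\eta n$ and $M=N+\lfloor\eta g\rfloor$, for some $0<\eta\le1$.*

*Then, with probability at least $1/2$,*
$$
\mathcal D_s(n)\ge\frac{\mu_J^{s-2}\mu_M^2}{3n^2}.
$$
*In case (i) with $J=1$, the denominator can be replaced by a constant depending only on $k$.*

*Proof.* Let $J'$ and $M'$ be the last indices with eigenvalues $\mu_J$ and $\mu_M$. If $J'\ge N$, the claim follows from $\mathcal D_s(n)\ge\mu_N^s$. Otherwise put $g'=N-J'$ and $m=M'-J'$. Let $\Phi$ be the sample matrix of the $e_j$ with $J'<j\le M'$.

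We first show that, with probability at least $1/2$, at least $g'$ singular values of $\Phi$ are at least $\sigma$. Here $\sigma^2=n/2$ in case (i) and $\sigma^2=1/2$ in case (ii). We apply Lemma A.2 and Markov's inequality.

- In case (i), $m\ge16N^2/J$. Failure requires at least $J'\ge J$ small singular values. Their expected number is at most $J/4$.
- In case (ii) with $m\le32g'$, failure requires at least $m-g'+1>\eta g$ small singular values. Their expected number is at most $4m^2/n\le\eta g/2$.
- In case (ii) with $m>32g'$, keep only $2g'$ rows, which cannot increase the singular values. Failure requires more than $g'$ small singular values. Their expected number is at most $g'/2$.

On this event, let $E\subset\mathbb R^n$ be spanned by the top $g'$ left singular vectors. Since $J'+g'>n$, there is $h\in\operatorname{span}(e_1,\dots,e_{J'})$ with $\|h\|_0=1$ whose vector of sample values lies in $E$. By (1), that vector has squared length at most $nJ'$. So some $w\in\operatorname{span}(e_{J'+1},\dots,e_{M'})$ agrees with $h$ on $X$ and has $\|w\|_0^2\le nJ'/\sigma^2$.

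The function $u=h-w$ vanishes on $X$, so $L^{-1}u$ is orthogonal to $V_n$ in $L^2$. Therefore
$$
\mathcal D_s(n)\ge\frac{\|L^{s/2-1}u\|_0^2}{\|L^{-1}u\|_0^2}\ge\frac{\mu_J^{s-2}\mu_M^2}{1+nJ'/\sigma^2}.
$$
The denominator is at most $3n^2$, and in case (i) it equals $1+2J'$. ∎

## B Proofs of Main Theorems

### B.1 Proof of Theorem 1

Put $d_m=\operatorname{dist}_{\mathcal H}(f,V_m)$ and $F_m=\min(d_m^2,\eta)$. The sequence $\mathbb EF_m$ is nonincreasing and lies in $[0,\eta]$. So there is a deterministic $m\in(An,2An]$ with
$$
\mathbb EF_{m-1}-\mathbb EF_m\le\frac{\eta}{An}.
$$

Let $\delta_i=\operatorname{dist}_{\mathcal H}(f,V_m^{-i})^2-d_m^2\ge0$. If $d_n^2\le\eta$ and $i>n$, both squared distances in this difference are at most $\eta$. By exchangeability,
$$
\mathbb E\Big[\mathbf 1\{d_n^2\le\eta\}\sum_{n<i\le m}\delta_i\Big]\le m(\mathbb EF_{m-1}-\mathbb EF_m)\le2\eta.\tag{7}
$$

Suppose $d_n^2\le\eta$ and $\operatorname{tr}K_{2An}^{-1}\le t$. Write the projection of $f$ onto $V_m$ as $\sum_ia_ik_{x_i}$. Its squared norm is at least $1/2$, so $(\sum_i|a_i|)^2\ge1/(2\bar k)$. Projecting it further onto $V_m^{-i}$ shows that $\delta_i=a_i^2\operatorname{dist}_{\mathcal H}(k_{x_i},V_m^{-i})^2$. By (4) and Cauchy–Schwarz,
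$$
\sum_{i\le m}\delta_i\ge\frac{(\sum_i|a_i|)^2}{\operatorname{tr}K_m^{-1}}\ge\frac1{2\bar kt}.
$$

The $\delta_i$ are exchangeable. By Markov's inequality, the first $n$ of them carry more than half of the total with probability at most $2n/m\le2/A$. Otherwise $\sum_{i>n}\delta_i\ge1/(4\bar kt)$. By (7), this occurs together with $d_n^2\le\eta$ with probability at most $8\bar k\eta t$. ∎

### B.2 Proof of Theorem 3

Rescale $k$ so that $\psi(j)=\log(1/\mu_j)$ is positive. Suppose the span is optimal at some $s>2$. An event whose probability tends to one eventually meets every event of probability at least $1/2$. Hence, as $N\to\infty$ and uniformly over the triples allowed in Lemma A.3,
$$
(s-o(1))\,\psi(N)\le(s-2)\psi(J)+2\psi(M)+\log(3n^2).\tag{8}
$$

**Stretched-exponential spectra.** Let $\psi(j)\sim cj^a$. Use case (ii) with $\eta<\min\{1,(s-2)/2\}$ and $g=\lfloor\delta n\rfloor$, for a small fixed $\delta>0$. Then (8) gives
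$$
s\le(s-2)(1-\delta)^a+2(1+\eta\delta)^a=s-a\delta(s-2-2\eta)+O(\delta^2).
$$
This is false for small $\delta$, so $s_{\rm span}\le2$.

**Arbitrary spectra.** Suppose $s>4$.

*Step 1: growth is amplified.* Take $J=1$ in case (i), where the last term of (8) can be replaced by a constant. This gives $\psi(32N^2)\ge(s/2-o(1))\psi(N)$. The map $N\mapsto32N^2$ doubles $\log(32N)$, and $s/2>2$. Iteration and monotonicity give $\psi(N)/\log N\to\infty$.

The last term of (8) is therefore negligible. With $\chi=(s-2)/2>1$, we obtain
$$
\psi(M)-\psi(N)\ge\chi\big(\psi(N)-\psi(J)\big)-o(\psi(N)).
$$
Define the *growth* of an interval by $G[J,N]=\log(\psi(N)/\psi(J))$. It is nonnegative and additive over adjacent intervals. The last inequality reads
$$
e^{G[N,M]}\ge1+\chi\big(1-e^{-G[J,N]}\big)-o(1).
$$
Fix $\chi'\in(1,\chi)$. Choose $\delta_0>0$ such that $1+\chi(1-e^{-\delta})>e^{\chi'\delta}$ for $0<\delta\le\delta_0$. For each fixed $\delta$ in this range, all admissible triples with $N$ large satisfy
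$$
G[J,N]\ge\delta\quad\Longrightarrow\quad G[N,M]\ge\chi'\delta.\tag{9}
$$

*Step 2: growth concentrates on intervals of bounded ratio.* Choose an integer $K\ge1$ with $\chi'^K\ge3$, and put $\delta=\delta_0/\chi'^K$. For integers $t\ge l\ge1$, say that $[2^{t-l},2^t]$ has *length* $l$. Call it *steep* if its growth is at least $\delta$. Since $\psi\to\infty$, steep intervals exist arbitrarily far to the right.

Start from such an interval and apply (9) $K$ times, each time with $M=32N^2/J$. This produces an interval further to the right, of length $l+5K$ and growth at least $3\delta$. Split it into three intervals of length at most $\lceil(l+5K)/3\rceil$. One of them is steep, and its length is less than $l$ if $l>4K$. By repetition, there are steep intervals of length at most $4K$ arbitrarily far to the right.

*Step 3: growth concentrates on a point.* Take such an interval $[2^{t-l},2^t]$ and cut it into pieces $[J,N]$ with $N-J=2^{t-l-15}$. There are at most $2^{4K+15}$ pieces, so one has growth at least $\delta'=2^{-4K-15}\delta$.

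This piece satisfies case (ii) with $\eta=1/2$ and $g=N-J$. By (9), the interval $[N,N+\lfloor g/2\rfloor]$ also has growth at least $\delta'$. It satisfies case (ii) again, unless it is a single point. Continuing, we reach a single point with positive growth. This contradiction proves $s_{\rm span}\le4$. ∎

### B.3 Proof of Theorem 4

Let $0\ne f\in\mathcal H$. Apply Theorem 1 to $f/\|f\|_1$, with $t=C/\ell_\beta(2An)$ and $\eta=c/t$. By Lemma 2, all three terms are arbitrarily small once $A$ and $C$ are large and $c$ is small. Since $\ell_\beta(2An)\asymp\ell_\beta(n)$ for fixed $A$,
$$
\operatorname{dist}_1(f,V_n)^2=\Omega_{\mathbb P}(\ell_\beta(n)).
$$
Applying this to $k^{(2-p)}$ and using (2) proves part 1.

For part 2, let $\hat L=\frac1n\sum_ik_{x_i}\otimes k_{x_i}$. Then $f-\hat f_\lambda=R_\lambda f$, where $R_0=R$ and $R_\lambda=\lambda(\hat L+\lambda)^{-1}\succeq R$ for $\lambda>0$. Hence, for all $\lambda\ge0$ simultaneously,
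$$
\|f\|_2\,\|f-\hat f_\lambda\|_0\ge\langle f,R_\lambda f\rangle_1\ge\operatorname{dist}_1(f,V_n)^2 .
$$
The bounds on the orders follow by taking $f=\mu_1^{s/2}e_1$. ∎

### B.4 Proof of Theorem 5

**The spectrum.** In parts 1 and 2, the weights satisfy
$$
\sum_{t'\ge t}2^{t'}\nu_{t'}\lesssim2^t\nu_t.\tag{10}
$$
Write $y_S=\prod_{i\in S}y_i$. The indicator in (5), multiplied by $2^t$, equals $\sum_{S\subset\{1,\dots,t\}}y_Sy_S'$. So the eigenfunctions are $z_by_S$ with $S\subset\{1,\dots,T_b\}$.

Put $t(b,S)=\max(S\cup\{T_{b-1}+1\})$. The eigenvalue of $z_by_S$ is $\sum_{t=t(b,S)}^{T_b}\nu_t\asymp\nu_{t(b,S)}$. The number of pairs with $t(b,S)\le t$ lies between $2^t$ and $2^{t+1}$. This gives the stated spectra.

Fix $\varepsilon$ and use the notation of Lemma 6. Since $T_{b+1}/T_b\to1$, we have $T=(1-\varepsilon-o(1))\log_2n$ and $\max_{b\le B}(T_b-T_{b-1})=o(T)$. Also $B=O((\log\log n)^{3/2})$. Put $\alpha_b=T_b/T$. If $\|f\|_s\le1$, then
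$$
\|f_b\|_2^2\lesssim\nu_{T_{b-1}+1}^{s-2},\qquad\|f_{>B}\|_p^2\lesssim\nu_T^{s-p}.\tag{11}
$$

**Approximation from the span in part 1.** Let $\gamma=2-p$. The lower bound follows from Theorem 4 and the min–max bound $\mu_{n+1}^{s-p}$. If $\beta\gamma\le2$, the upper bound follows from (2), the inequality $\langle f,h\rangle_1\le\|f\|_2\|h\|_0$, and (3) applied to $k^{(\gamma)}$.

Let $\beta\gamma>2$. The norm $\|\cdot\|_\gamma$ is equivalent to the RKHS norm of (5) with weights $2^{-\beta\gamma t}$, so Lemma 6 applies to it. In (2), use
$$
\langle f,h\rangle_1\le\sum_{b\le B}\|f_b\|_2\|h_b\|_0+\|f_{>B}\|_p\|h\|_\gamma.\tag{12}
$$
The square of the $b$-th term is at most $2^{-T(\varphi(\alpha_b)-o(1))}$, where
$$
\varphi(\alpha)=\beta\gamma(2-\alpha)-2(1-\alpha)+\beta(s-2)\alpha .
$$
This function is affine, with $\varphi(0)=2\beta\gamma-2$ and $\varphi(1)=\beta(s-p)$. The last term of (12) is controlled by (11). Summing and letting $\varepsilon\downarrow0$ gives the claim.

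**Interpolation in parts 1 and 2.** The lower bounds follow from Theorem 4 and $\mathcal E_s(n)\ge\mu_{n+1}^s$. For $\beta\le2$, the upper bound follows from (3).

In the remaining cases, $4^{t'}\nu_{t'}\lesssim4^t\nu_t$ for $t'\ge t$. Hence $\kappa_b\lesssim\kappa_{b'}$ for $b\le b'\le B$, and $\kappa_B=\nu_T$. By Lemma 6, all $h$ vanishing on $X$ satisfy
$$
\|h_{\le b}\|_0^2\lesssim B\kappa_b\|h\|_1^2\quad(b\le B),\qquad\|h\|_0^2\lesssim B\nu_T\|h\|_1^2.\tag{13}
$$
In particular, $\|Rf_{>B}\|_0^2\lesssim B\nu_T^s$.

Now let $b\le B$ and $h=Rf_b$. Since $\|h\|_1^2=\langle f_b,h\rangle_1\le\|f_b\|_2\|h_b\|_0$, we have $\|h\|_1^2\lesssim\kappa_b\|f_b\|_2^2$.

Let $b_*$ be the first block with $T_{b_*}\ge\varepsilon T$, and let $b_1$ be the first with $T_{b_1}\ge3\log_2n$. With probability at least $1-1/n$, the samples lie in distinct cells of depth $T_{b_1}$. Since $b_1^{2/3}-b_*^{2/3}=O(1)$, we have $b_1-b_*=O(\sqrt{\log\log n})$.

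Apply Lemma 7 with $b_0=\max(b,b_*)$. Its constant is $n^{o(1)}$, because $\Lambda2^\Lambda=o(\log n)$. With (11) and (13), this gives
$$
\|Rf_b\|_0^2\le n^{o(1)}\,\kappa_{b_0}^2\,\nu_{T_{b-1}+1}^{s-2}.\tag{14}
$$

In part 1, for $b\ge b_*$, the right side is $2^{-T(\varphi(\alpha_b)-o(1))}$, where now
$$
\varphi(\alpha)=2\beta(2-\alpha)-4(1-\alpha)+\beta(s-2)\alpha .
$$
This is affine, with $\varphi(0)=4\beta-4$ and $\varphi(1)=\beta s$. For $b<b_*$, the right side is at most $2^{-T(4\beta-4-O(\varepsilon))}$. Sum over $b$ and let $\varepsilon\downarrow0$.

In part 2, powers of $n$ are $\nu_T^{o(1)}$. For $b\ge b_*$, the right side of (14) is $\nu_T^{\varphi(\alpha_b)-o(1)}$ with $\varphi(\alpha)=2(2-\alpha)^a+(s-2)\alpha^a$. By convexity, for $2\le s\le4$,
$$
\varphi(\alpha)\ge s+a(1-\alpha)(4-s)\ge s .
$$
For $b<b_*$, the exponent is at least $2(2-\varepsilon)^a-o(1)$, which exceeds $4$ for small $\varepsilon$. Since $\log\nu_T\sim(1-\varepsilon)^a\log\mu_{n+1}$, optimality follows. Theorem 3 then gives $s_{\rm KRR}=4$.

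**Part 3.** Let $J=\lfloor(1-\varepsilon)n\rfloor$. By [18], the smallest singular value of an $n\times J$ matrix of independent signs, divided by $\sqrt n$, converges to $1-\sqrt{1-\varepsilon}>0$.

Suppose $\|h\|_1\le1$ and $h|_X=0$. The part of $h$ beyond index $J$ has square at most $\tau=\sum_{j>J}\mu_j$ at every point. The first $J$ terms therefore have square at most $\tau$ on $X$, and so $\|h\|_0^2\lesssim\tau=\mu_J^{1-o(1)}$. It follows that
$$
\|Rf\|_0^2\lesssim\tau\|Rf\|_1^2\le\tau\|f\|_2\|Rf\|_0 .
$$
Thus $\mathcal E_2(n)\lesssim\tau^2$. Let $\varepsilon\downarrow0$ and apply Theorem 3. ∎

### B.5 Proof of Theorem 8

The frequencies $2^{b(t)}m$ are distinct, so $\mu_j\asymp j^{-\beta}$. Let $h_b$ be the part of $h$ with $t$ in block $b$. Translation by $\omega_b=2^{-b-1}$ changes the sign of $h_b$ and leaves $h_{>b}$ unchanged.

Fix a small $\varepsilon>0$ with $\beta'=\beta-\varepsilon\in(2,3)$, and define $T=T_B$ as in Lemma 6. For $b\le B$, cut the circle into $P=2^{T_b+b+6}$ equal arcs. Cut each arc into $D=4^{T-T_b}$ pieces of length $\Delta=1/(PD)$, and pair each piece with its translate by $\omega_b$. Then $D(n\Delta)^2\ge n^{2\varepsilon-o(1)}$.

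By Lemma A.1 and a union bound, the following holds for all $b\le B$ with probability tending to one. Each arc $I$ contains points $\xi_I,\xi_I'$ at distance at most $\Delta$ such that $\xi_I$ and $\xi_I'+\omega_b$ are samples. If $h|_X=0$, then
$$
h_b(\xi_I)+h_b(\xi_I')=\big[h_{<b}(\xi_I'+\omega_b)-h_{<b}(\xi_I)\big]+\big[h_{>b}(\xi_I')-h_{>b}(\xi_I)\big].\tag{15}
$$
Let $\|h\|_1\le1$. We take the root mean square of (15) over the arcs.

If a step function $\bar u$ agrees with a smooth $u$ at one point of each arc, then $\|u-\bar u\|_{L^2}\le\|u'\|_{L^2}/P$. For a trigonometric polynomial of degree at most $P/64$, this is at most $\|u\|_{L^2}/10$. So the left side of (15) has root mean square at least $1.8\|h_b\|_0$, and the first bracket at most $2.2\|h_{<b}\|_0$.

For the second bracket, let $u_t$ be the part of $h$ with $2^{t-1}\le m<2^t$, where $t>T_b$. Its degree is at most $d_t=2^{t+b(t)}$, and $d_t\ge P/64$. Since $b(t)=o(t)$, we have $\|u_t\|_0\lesssim d_t^{-\beta'/2}$. Apply the inequality
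$$
\sup_Iu^2\le P\int_Iu^2+2\int_I|uu'|
$$
to $u_t$ and to $u_t'$. It shows that the second bracket has root mean square at most
$$
C\sum_{t>T_b}(d_t/P)^{1/2}\min(1,d_t\Delta)\,d_t^{-\beta'/2}\lesssim\big(\Delta^{\beta'-1}/P\big)^{1/2}\le(\kappa_b')^{1/2},
$$
where $\kappa_b'=4^{T-T_b}2^{-\beta'(2T-T_b)}$. The first inequality uses $1<\beta'<3$.

Hence $\|h_{\le b}\|_0\le3\|h_{<b}\|_0+C(\kappa_b')^{1/2}$. The numbers $\kappa_b'$ increase with $b$, and $3^B=n^{o(1)}$. Therefore $\|h_{\le b}\|_0^2\le n^{o(1)}\kappa_b'$ for all $b\le B$.

Taking $b=B$ gives $\|Rf\|_0^2\le n^{-\beta+O(\varepsilon)}\|Rf\|_1^2$. The calculation following (12), with $p=1$, gives
$$
\|Rf\|_1^2\le n^{-\min\{\beta(s-1),\,2\beta-2\}+O(\varepsilon)}\|f\|_s^2 .
$$
The combined exponent is $\min(\beta s,3\beta-2)$, which equals $\beta s$ for $s\le3-2/\beta$. ∎

### B.6 Proof of Proposition 9

Since $(\cos\theta)_+=(\cos\theta+|\cos\theta|)/2$, the kernel has eigenvalues of order $(1+|m|)^{-4}$ at even frequencies $m$. Its only odd frequencies are $\pm1$. Thus $\beta=4$. Each $h\in\mathcal H$ is the orthogonal sum of a linear function $v$ and a $\pi$-periodic function, and $\|h''\|_{L^2}\lesssim\|h\|_1$.

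Let $\Delta=n^{-3/2+\varepsilon}$. Divide a short fixed arc into triples of consecutive intervals of length $\Delta$, and translate the middle interval of each triple by $\pi$. By Lemma A.1, with probability tending to one the arc contains points $\theta_1<\theta_2<\theta_3$, within distance $3\Delta$, such that $\theta_1$, $\theta_2+\pi$ and $\theta_3$ are samples.

If $h|_X=0$, then $h(\theta_2+\pi)=0$ gives $h(\theta_2)=2v(\theta_2)$. Also, $h(\theta_1)=h(\theta_3)=0$ gives $|h(\theta_2)|\lesssim\Delta^{3/2}\|h''\|_{L^2}$. Using one arc near $0$ and one near $\pi/2$, we obtain $\|v\|_1^2\lesssim\Delta^3\|h\|_1^2$.

For linear $f$, (2) now gives $\|Rf\|_1^2\lesssim n^{-9/2+3\varepsilon}$. By (3), $\|Rf\|_0^2\le n^{-4+o(1)}\|Rf\|_1^2$. ∎

## C Proofs of Important Lemmas

### C.1 Proof of Lemma 2

Let $w_i=\operatorname{dist}_1(k_{x_i},V_n^{-i})^{-2}$. For $0<\lambda\le1$, let $Q$ project onto the eigenfunctions with $\mu_j\le\lambda$. By (1), for every $x$,
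$$
\|Qk_x\|_1^2=\tau(\lambda):=\sum_{\mu_j\le\lambda}\mu_j\gtrsim\lambda^{1-1/\beta}.
$$

Condition on the samples other than $x_i$. Let $(\phi_l)$ be an $\mathcal H$-orthonormal basis of $QV_n^{-i}$. It has fewer than $n$ elements, each with $\|\phi_l\|_0^2\le\lambda$. Since $Q$ is a contraction,
$$
1/w_i\ge\tau(\lambda)-\sum_l\phi_l(x_i)^2 .
$$
Markov's inequality gives $\mathbb P(w_i>2/\tau(\lambda))\le2n\lambda/\tau(\lambda)$. Consequently,
$$
\mathbb P(w_i>u)\le\min\{1,\ Cnu^{-1/(\beta-1)}\}\qquad(u>0).
$$

Put $U=(An^2)^{\beta-1}$. Then $\mathbb P(\max_iw_i>U)\le C/A$. Integrating the tail bound over $[0,U]$ bounds $\mathbb E\sum_i\min(w_i,U)$ by $C_An^\beta$, $C_An^2\log n$ or $C_An^{2\beta-2}$, according as $\beta<2$, $\beta=2$ or $\beta>2$. Markov's inequality and (4) finish the proof. ∎

### C.2 Proof of Lemma 6

Fix $b\le B$ and put $t=2T-T_b\ge T_b$. A *box* is a set on which $y_1,\dots,y_t$ and $z_1,\dots,z_{b(t)}$ are fixed. It has measure $q=2^{-t-b(t)}$. Pair each box with the box obtained by flipping $z_b$.

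A cell of depth $T_b$ contains $D=2^{t-T_b+b(t)-1}$ such pairs, and
$$
D(nq)^2=n^2\,4^{-T}\,2^{-b(t)-1}\ge n^{2\varepsilon-o(1)} .
$$
Over all $b\le B$, there are at most $2n$ such cells. By Lemma A.1, with probability tending to one, each of them contains two samples $x,x'$ in paired boxes.

Let $h|_X=0$, and take the representation of least energy in (6). Consider a cell $I$ of depth $T_b$ with its samples $x,x'$. In $h(x)-h(x')$, the terms of depth at most $t$ cancel, except those of block $b$. Therefore
$$
2|h_b(x)|\le\sum_{t'>t}\big(|\theta_{t'}(y)|+|\theta_{t'}(y')|\big).
$$
Let $\mathcal N_I$ be the energy of the coefficients in cells strictly inside $I$. By Cauchy–Schwarz and (10), $h_b(x)^2\lesssim2^t\nu_t\mathcal N_I$.

The function $h_b^2$ is constant on $I$, and $\sum_I\mathcal N_I\le\|h\|_1^2$. Averaging over the $2^{T_b}$ cells gives $\|h_b\|_0^2\lesssim2^{t-T_b}\nu_t\|h\|_1^2=\kappa_b\|h\|_1^2$. ∎

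### C.3 Proof of Lemma 7

We have $h_{>b_0}=-(\hat f_0)_{>b_0}$, a linear combination of the functions $(k_{x_i})_{>b_0}$. It is thus the function of least norm in the blocks beyond $b_0$ that cancels $h_{\le b_0}$ on $X$. We compute it by minimizing the energy one depth at a time.

**The recursion.** Let $I$ be a cell of depth $t\le T_{b_1}$, and let $u$ be a vector indexed by the samples in $I$. Let $Q_I(u)$ be the least energy with which coefficients of depth greater than $t$ inside $I$ can cancel $u$. At depth $T_{b_1}$, a cell contains at most one sample, so $Q_I$ is zero or a positive multiple of $u^2$.

Let $\zeta$ be the vector of signs $z_{b(t)}$ of the samples in $I$, and put $w_0=1/(2^t\nu_t)$. Define
$$
Q_I^+(u)=\min_\theta\big[w_0\theta^2+Q_I(u+\theta\zeta)\big].
$$
The form of a cell is the sum of the forms $Q^+$ of its two children.

Suppose $Q_I(u)=\sum_vw_v(v\cdot u)^2$, a finite sum with weights $w_v\ge0$ and nonzero integer vectors $v$. Put $\sigma_v=v\cdot\zeta\in\mathbb Z$ and $Z=w_0+\sum_vw_v\sigma_v^2$. The minimizer is
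$$
\theta=-\frac1Z\sum_vw_v\sigma_v\,(v\cdot u).\tag{16}
$$
By Lagrange's identity,
$$
Q_I^+(u)=\sum_{\sigma_v=0}w_v(v\cdot u)^2+\frac{w_0}Z\sum_{\sigma_v\ne0}w_v(v\cdot u)^2+\frac1{2Z}\sum_{\sigma_v,\sigma_{v'}\ne0}w_vw_{v'}\big((\sigma_{v'}v-\sigma_vv')\cdot u\big)^2 .
$$
So all the forms have such a representation.

**The vectors stay short.** Suppose all vectors present at depth $T_b$ have $\ell^1$ norm at most $H_b$. Each new vector $\sigma_{v'}v-\sigma_vv'$ is orthogonal to $\zeta$. The same signs $z_b$ are used throughout block $b$, so a new vector is never combined again within this block. Hence all vectors present down to depth $T_{b-1}$ have $\ell^1$ norm at most $H_{b-1}=2H_b^2$.

Starting from $H_{b_1}=1$, we get $2H_b=2^{2^{b_1-b}}$. All vectors at depths between $T_{b_0}$ and $T_{b_1}$ therefore have $\ell^1$ norm at most $H=2^{2^\Lambda}$.

**The coefficients stay bounded.** Fix a cell $I_0$ of depth $T_{b_0}$ and a block $b\in(b_0,b_1]$. Follow any chain of nested cells inside $I_0$ through this block. Let $\Theta_t$ be the sum of the optimal coefficients along the chain at depths $T_{b-1}+1,\dots,t$, with $\Theta_{T_{b-1}}=0$. Let $u$ be the vector of sample values of $h_{\le b-1}$.

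At depth $t$, the vector still to be cancelled is $u+\Theta_{t-1}\zeta$. By (16),
$$
\Theta_t=\frac{w_0}Z\,\Theta_{t-1}+\sum_{\sigma_v\ne0}\frac{w_v\sigma_v^2}Z\Big(-\frac{v\cdot u}{\sigma_v}\Big).
$$
This is a convex combination. Each nonzero $\sigma_v$ is an integer, so $|v\cdot u/\sigma_v|\le H\sup_{I_0}|h_{\le b-1}|$. By induction on $t$, the same bound holds for $|\Theta_t|$, and hence for $|h_b|$ on $I_0$. Thus
$$
\sup_{I_0}|h_{\le b}|\le(1+H)\sup_{I_0}|h_{\le b-1}| .
$$

It remains to bound $h_{>b_1}$. It vanishes on each cell of depth $T_{b_1}$ that contains no sample. On the cell containing $x_i$, it is a multiple of $(k_{x_i})_{>b_1}$, whose modulus is largest at $x_i$. So on that cell it is bounded by $|h_{\le b_1}(x_i)|$. Altogether,
$$
\sup_{I_0}|h|\le2(1+H)^\Lambda\sum_{b\le b_0}|h_b|(I_0),
$$
where each $|h_b|$ with $b\le b_0$ is constant on $I_0$. Square this inequality, apply Cauchy–Schwarz to the sum, and average over $I_0$. ∎
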